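# The Price of Looking at a Few: Sharp Bounds for Replacing a Dictionary by Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when the atoms of a sparse model must be chosen among the data points. Suppose that the data lie in the symmetrized convex hull of $k$ arbitrary atoms of norm at most one. We show that $O(k\ln^6 t)$ of the data points reconstruct every data point, using $t$ of them at a time, with error $(\pi/2+o(1))/\ln t$. The bound does not depend on the dimension or the size of the dataset, and it requires no incoherence or randomness. Both the rate and the constant $\pi/2$ are optimal for large $k$, even with $k^{1+\alpha}$ representatives, where $\alpha=\alpha(t)>0$. When the $\ell_1$ norm of the codes is bounded instead of their support, we determine the worst-case error exactly, as the value of an approximation problem in one variable. We also prove that, for any fixed $r$, even $k^r$ representatives leave an error that decays only polylogarithmically in $t$. Finally, for noisy data and an unknown dictionary, we attain the optimal rate in mean square by uniform sampling and by rounding a row-sparse convex program.

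## 1. Introduction

Sparse modeling describes each point of a large dataset as a combination of a few elements of a dictionary. The dictionary can be *learned*, in which case its atoms are arbitrary vectors [1]. It can also be *selected*, in which case its atoms are data points, called representatives. A representative is an actual image, frame or document, so it can be inspected and labeled.

Elhamifar, Sapiro and Vidal [10] obtain their selection method by substituting the data matrix for the dictionary in the dictionary learning objective. Their premise is that a small subset of the data exists from which every point can be sparsely reconstructed. They do not want this premise to rest on clusters or low rank, and they take it as an assumption. Two questions remain. If the data have a good dictionary, must they have good representatives? If so, what does the substitution cost?

**Prior Work.** For data generated by $k$ atoms, two extreme answers are available. Barycentric and volumetric spanners [2, 5] and column subset selection [12, 13] give $O(k)$ representatives, but each point may use on the order of $k$ of them. Maurey's empirical method [18] gives error $\varepsilon$ with a single representative per point, but it needs $k^{O(1/\varepsilon^2)}$ representatives. We know of no earlier general result that combines nearly $k$ representatives with a sparsity independent of $k$.

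The closest works use different comparisons. Blum, Har-Peled and Raichel [7] find representatives with dimension-free guarantees, and compete with atoms that already lie in the convex hull of the data. Bhaskara and Tai [6] compete with arbitrary atoms, losing factors polynomial in the sparsity, the coefficient norm and $1/\varepsilon$, but the atoms they return are not data points. You et al. [19] analyze exemplar selection in a union of subspaces. Empirically, Coates and Ng [9] report that random exemplars are often competitive with trained dictionaries.

**Paper Contributions.** We answer both questions, with no assumption on the dictionary or the codes beyond norm bounds.

– We show that data with a good dictionary always have good representatives. With nearly $k$ of them, the optimal error at sparsity $t$ is $(\pi/2+o(1))/\ln t$.

– For every bound on the $\ell_1$ norm of the codes, we give an exact formula for the optimal error.

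– We show that polynomially many representatives cannot restore polynomial sparsity. In particular, a guarantee of the kind in [6] is impossible with data points as atoms.

– We show that the $\ell_1/\ell_2$ program of [10], in its linear form and with an added bound on the columns, can be rounded to compete with the best learned dictionary.

The proofs are given in the appendices.

## 2. Problem Formulation

Let $Y=[y_1\ \dots\ y_N]$ be a dataset in a Euclidean space of any dimension. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal H(S)=\operatorname{conv}\{\pm y:y\in S\}$ for the symmetrized convex hull of a set $S$.

### 2.1. Coding with a Dictionary

We call $Y$ *$k$-generated* if
$$Y=DX,\qquad D=[d_1\ \dots\ d_k],\qquad \|d_i\|\le1,\qquad \|x_j\|_1\le 1\quad\forall i,j, \tag{1}$$
where the $x_j$ are the columns of $X$. This is the $\ell_1$ form of the sparse dictionary model. It covers $s$-sparse codes of Euclidean norm at most one, after the data are divided by $\sqrt s$. Noise is treated in Section 5.

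Under (1), every point is within $1/\sqrt t$ of a combination of $t$ atoms (Lemma 1). This is the benchmark for representatives.

### 2.2. Coding with Representatives

For a subset $S$ of the data, let $e_t(y,S)$ be the distance from $y$ to the nearest linear combination of at most $t$ points of $S$. The coefficients are unrestricted. The worst-case error of $m$ representatives is
$$\mathcal E_\infty(k,m,t)=\sup_{Y\ k\text{-generated}}\ \min_{|S|\le m}\ \max_j\ e_t(y_j,S). \tag{2}$$
We define $\mathcal E_2$ in the same way, with the root mean square over $j$ in place of the maximum. Thus $\mathcal E_2\le\mathcal E_\infty$. Our main result is the following.

**Theorem 1** *There is an absolute constant $C$ such that the following hold as $t\to\infty$, with $o(1)$ terms that depend only on $t$.*

*(a) For every $k$,*
$$\mathcal E_\infty(k,\,Ck\ln^6t,\,t)\le\frac{\pi/2+o(1)}{\ln t}.$$

*(b) There are $\alpha=\alpha(t)>0$ and $k_0(t)$ such that, for every $k\ge k_0(t)$,*
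$$\mathcal E_2(k,\,k^{1+\alpha},\,t)\ge\frac{\pi/2-o(1)}{\ln t}.$$

Part (a) shows that the premise of [10] follows, to any accuracy, from the ordinary dictionary model. Part (b) gives the cost. To guarantee the error $1/\sqrt s$ that the dictionary achieves with $s$ terms, representatives need
$$t=\exp\big((\pi/2+o(1))\sqrt s\big)$$
terms, and this many suffice.

We use the following parameters throughout, for $t$ large enough that $\tau_t\ge2$ and $t\ge4$:
$$\Lambda_t=\frac{\sqrt t}{\ln^2t},\qquad \tau_t=\frac4\pi\ln\Lambda_t,\qquad \varepsilon_t=\frac1{\tau_t-1}+\frac1{\ln^2t}=\frac{\pi/2+o(1)}{\ln t}. \tag{3}$$

## 3. Geometry of Self-Expression

Condition (1) says that $\mathcal H(Y)$ is enclosed by a polytope with few vertices. We ask for a polytope with few vertices *inside* $\mathcal H(Y)$ that nearly covers $\mathcal H(Y)$ after dilation by a factor $\Lambda$. The answer is governed by a problem of Müntz type. For a real summable sequence $a=(a_1,a_2,\dots)$, put
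$$f_a(\sigma)=\sigma-\sum_{h\ge1}a_h\sigma^{2h+1},\qquad \mu(\Lambda)=\inf_{\|a\|_1\le\Lambda}\|f_a\|_\infty, \tag{4}$$
where $\|\cdot\|_\infty$ is the uniform norm on $[0,1]$.

**Theorem 2** *Let $\Lambda\ge1$.*

*(a) If $Y$ is $k$-generated, there are $v_1,\dots,v_k\in\mathcal H(Y)$ such that every data point is within $\mu(\Lambda)$ of $\Lambda\mathcal H(\{v_1,\dots,v_k\})$. For every $\gamma>0$, there is a set $S$ of at most $k\lceil\Lambda^2/\gamma^2\rceil$ data points such that every data point is within $\mu(\Lambda)+\gamma$ of $\Lambda\mathcal H(S)$.*

*(b) For all integers $n,q\ge2$, there is an $nq^{n-1}$-generated dataset of $q^n$ points in which each point is at distance at least $\mu(\Lambda)-\Lambda/n$ from $\Lambda$ times the symmetrized hull of all the other points.*

In (b), the ratio $q/n$ of points to atoms can be arbitrarily large. Hence $\mu(\Lambda)$ is the exact threshold: every larger error is achievable with $O(k)$ representatives, and no smaller error is. For example,
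$$\mu(1)=\max_{0\le\sigma\le1}(\sigma-\sigma^3)=\frac{2}{3\sqrt3}.$$

The odd powers in (4) arise as follows. Replace each atom by a signed average of the data points that use it. In suitable coordinates, this turns a singular value $\sigma$ of the code matrix into $\sigma^3$, and $h$ repetitions give $\sigma^{2h+1}$. Combining the repetitions extrapolates back to the original data. Part (b) says that no other method does better in the worst case.

**Proposition 1** *As $\Lambda\to\infty$, we have $1/\mu(\Lambda)=\frac4\pi\ln\Lambda+O(\ln\ln\Lambda)$.*

In both directions, sparsity $t$ corresponds to $\Lambda=t^{1/2+o(1)}$. This gives the constant in Theorem 1.

In mean square, a single set of linear size works at every sparsity level.

**Theorem 3** *For $\gamma\in(0,1)$, every $k$-generated dataset has a subset $S$ of $O(k/\gamma^2)$ points with the following property. For all $\Lambda\ge1$ simultaneously, the root mean square distance from the data to $\Lambda\mathcal H(S)$ is at most $(1+\gamma)\mu(\Lambda)$. In particular, for all large $t$, the root mean square of $e_t(y_j,S)$ is at most $(1+\gamma)\varepsilon_t$.*

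## 4. Larger Sets of Representatives

The exponent $\alpha$ in Theorem 1 is small. One might therefore hope that $k^2$ or $k^{10}$ representatives give an error polynomial in $1/t$. We show that they do not.

**Theorem 4** *There are absolute constants $c,C>0$ such that the following hold for all integers $r\ge1$ and $t\ge\max\{2,r^2\}$.*

*(a) For every $k$,*
$$\mathcal E_\infty\big(k,\,t(2k+1)^r,\,t\big)\le \frac{C}{\sqrt r\,\ln t}.$$

*(b) For every $k\ge k_0(r,t)$,*
$$\mathcal E_2(k,\,k^r,\,t)\ge \frac{c}{\sqrt r\,\ln^3t}.$$
*In the datasets that prove (b), each point is an exact combination of $O(r\ln^6t)$ atoms. Yet its distance from the span of any $t$ other data points is at least one tenth of its norm.*

Suppose that we want error $\varepsilon$ with sparsity polynomial in $1/\varepsilon$, or even $\exp(\varepsilon^{-o(1)})$. By (b), in the worst case and for large $k$, we need $k^{\varepsilon^{-2+o(1)}}$ representatives. This is essentially the size of Maurey's net, which works with sparsity one.

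## 5. Practical Considerations and Extensions

The upper bounds above assume an exact model, and their proofs use the dictionary. We now remove both restrictions.

### 5.1. Dealing with Noise and an Unknown Dictionary

Let $\|y_j\|\le1$ for all $j$, and suppose that
$$Y=DX+R,\qquad \|R\|_F^2\le\eta^2N, \tag{5}$$
for some unknown $D$ and $X$ with the norm bounds in (1). Thus $\eta$ can be the error of the globally optimal dictionary with $k$ atoms.

Given representatives $S$, collected in a matrix $Y_S$, we encode a point by the convex program
$$\varphi_S(y)=\min_c\ \|y-Y_Sc\|^2+\|c\|_1^2/t. \tag{6}$$
By Lemma 1, sampling $t$ terms from a minimizer gives a $t$-sparse code with expected squared error at most $\varphi_S(y)$. In particular, $e_t(y,S)^2\le\varphi_S(y)$.

To select $S$, consider the program
$$\min_C\ \|Y-YC\|_F^2\quad\text{s.t.}\quad \|C\|_{1,2}\le2\sqrt{kN},\quad \|c_j\|_1\le\Lambda_t\ \ \forall j. \tag{7}$$
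Here $c_j$ and $c^l$ denote the columns and rows of $C$, and $\|C\|_{1,2}=\sum_l\|c^l\|$. This is the relaxation of [10], with a column bound in place of the affine constraint.

**Theorem 5** *Assume (5). Form $S$ from $m$ independent draws from the data. The draws may be uniform, or they may have probabilities proportional to the row norms of a minimizer of (7) (arbitrary if that minimizer is zero). In both cases,*
$$\mathbb E\ \frac1N\sum_{j}\varphi_S(y_j)\le(\eta+\varepsilon_t)^2+\frac{5k}m .$$

The noise level enters with coefficient one. When $m/(k\ln^2t)\to\infty$, the root mean square error is at most $\eta+(\pi/2+o(1))/\ln t$, which matches Theorem 1(b).

### 5.2. Dealing with Poorly Represented Points

A guarantee for every point follows by resampling among the points that are not yet well encoded.

**Corollary 1** *Suppose that every column of $R$ has norm at most $\eta$, and let $\gamma\in(0,1)$. Repeatedly add to $S$ a uniform sample of $\lceil10k/\gamma\rceil$ of the points with $\varphi_S(y)>(\eta+\varepsilon_t)^2+\gamma$. After $\lceil(2/\gamma)\ln(2N)\rceil$ rounds, no such point remains, with probability at least $1/2$.*

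### 5.3. Dealing with the Affine Constraint

The codes in [10] sum to one. Our lower bounds allow arbitrary linear combinations, so they also hold under this constraint. For the upper bounds, note that the points $(y_j-y_1)/2$ are $k$-generated whenever the $y_j$ are. Hence Theorems 1(a) and 4(a) hold for affine codes, with one more representative, one more term, and twice the error.

## 6. Discussion

We determined the worst-case cost of drawing a dictionary from the data. The number of atoms barely grows, while the sparsity needed for error $\varepsilon$ grows from $\varepsilon^{-2}$ to $\exp((\pi/2+o(1))/\varepsilon)$.

Three questions remain open. The two bounds in Theorem 4 differ by a factor $\ln^2t$. The set in Theorem 1(a) comes from a fixed point argument, and its algorithmic counterpart in Corollary 1 loses a factor $\ln N$. Finally, our lower bounds use large and highly coherent dictionaries, and we have not determined the optimal rate for incoherent ones.

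## Appendix A. Two Approximation Lemmas and Proposition 1

The first lemma is Maurey's [18].

**Lemma 1** *Let $V$ have columns of norm at most one. For every vector $c$ and integer $t\ge1$, there is a random $t$-sparse vector $c'$, supported within the support of $c$, such that $\|c'\|_1\le\|c\|_1$ and, for every $y$,*
$$\mathbb E\|y-Vc'\|^2\le\|y-Vc\|^2+\|c\|_1^2/t .$$

*Proof.* For $c\neq0$, average $t$ independent copies of the random vector that equals $\|c\|_1\operatorname{sign}(c_l)e_l$ with probability $|c_l|/\|c\|_1$. Then $Vc'$ has mean $Vc$ and variance at most $\|c\|_1^2/t$. ∎

**Lemma 2** *For $\tau\ge2$, there is a sequence $a$ with $\|a\|_1\le e^{\pi\tau/4}$ such that, on $[0,1]$,*
$$|f_a(\sigma)|\le\min\Big\{\sigma,\frac1{\tau-1}\Big\},\qquad 0\le\sigma-f_a(\sigma)\le2\tau\sigma^2 .$$

*Proof.* Put $\rho=1-1/\tau$ and
$$f(z)=\frac{\sin(\tau\operatorname{artanh}\rho z)}{\tau-1}.$$
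This function is odd, $f'(0)=1$, and $|f|\le1/(\tau-1)$ on $[0,1]$.

The map $\operatorname{artanh}$ sends the unit disc onto the strip $|\operatorname{Im}\zeta|<\pi/4$. By Cauchy's estimate, the Taylor coefficients of $\sin(\tau\operatorname{artanh}z)$ are therefore at most $\cosh(\pi\tau/4)$ in modulus. Since $\sum_{i\ge1}\rho^i=\tau-1$, we get $f=f_a$ with $\|a\|_1\le\cosh(\pi\tau/4)$.

Write $\rho\sigma=\tanh u$, so that $(\tau-1)\sigma=\tau\tanh u$. For $0\le u\le\pi/(2\tau)$,
$$\cos\tau u\le\cos2u\le1-u^2\le1-\tanh^2u .$$
Integrating gives $0\le\sin\tau u\le\tau\tanh u$ on this interval. In particular, $\tau\tanh u\ge1$ at its right endpoint and beyond. Hence $|f(\sigma)|\le\sigma$.

For $\sigma\ge1/2$, it follows that $\sigma-f(\sigma)\le2\sigma\le2\tau\sigma^2$. For $\sigma\le1/2$, we have $u\le\frac43\rho\sigma$, so
$$(\tau-1)(\sigma-f(\sigma))\le\tau u-\sin\tau u\le(\tau u)^2/2\le(\tau-1)^2\sigma^2.\qquad∎$$

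**Proof of Proposition 1.** Lemma 2 gives $\mu(\Lambda)\le1/(\frac4\pi\ln\Lambda-1)$ for large $\Lambda$. For the converse, we adapt the classical interpolation proof of Bernstein's inequality [8].

Let $\Lambda\ge1$ and $\|a\|_1\le\Lambda$. Put $\varepsilon=\|f_a\|_\infty>0$, and assume, as we may, that $\varepsilon\le1$. Set
$$K=1+\Lambda,\qquad \tau=\tfrac4\pi\ln(K/\varepsilon),\qquad F(\zeta)=f_a(\tanh\zeta).$$
The function $F$ is continuous on the strip $|\operatorname{Im}\zeta|\le\pi/4$ and analytic inside it. It is bounded by $K$ on the strip and by $\varepsilon$ on the real line, and $F'(0)=1$.

Integrate $F(\zeta)/(\zeta^2\cos\tau\zeta)$ around the part of the strip with $|\operatorname{Re}\zeta|\le J\pi/\tau$, and let the integer $J$ tend to infinity. On the vertical sides $|\cos\tau\zeta|\ge1$, so their contribution tends to zero. On the horizontal sides,
$$|\cos\tau\zeta|\ge\sinh(\pi\tau/4)\ge\frac{3K}{8\varepsilon},$$
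and $|\zeta|^{-2}$ has integral $4$ along each full line. So the sum of the residues has modulus at most $\frac1{2\pi}\cdot8\cdot\frac{8\varepsilon}3\le4\varepsilon$.

The residue at $0$ is $1$. The moduli of the residues at the points $(j+\frac12)\pi/\tau$ sum to at most
$$\frac{\varepsilon\tau}{\pi^2}\sum_{j\in\mathbb Z}(j+\tfrac12)^{-2}=\varepsilon\tau .$$
Therefore $1/\varepsilon\le\frac4\pi\ln((1+\Lambda)/\varepsilon)+4$. This first gives $1/\varepsilon=O(\ln\Lambda)$, and then $1/\varepsilon\le\frac4\pi\ln\Lambda+O(\ln\ln\Lambda)$. ∎

## Appendix B. Upper Bounds

We apply $f_a$ as a spectral filter, as in iterative regularization [11]. The normalization below lets us control $\ell_1$ norms and the spectrum at the same time.

Fix $D$ and $X$ as in (1), a summable sequence $a$, weights $w_j\ge0$, and $\gamma\ge0$. Let $W=\operatorname{diag}(w)$, and let $P$ be the diagonal matrix with entries
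$$P_i=\sum_jw_j|x_{ij}|+\gamma/k,$$
which we assume are positive. Put $Q(\lambda)=\sum_{h\ge1}a_h\lambda^{h-1}$, so that $f_a(\sigma)=\sigma-\sigma^3Q(\sigma^2)$. Define
$$Z_0=WX^\top P^{-1},\qquad M=XZ_0,\qquad Z=Z_0Q(M),\qquad A=P^{-1/2}XW^{1/2}.$$
We encode the $j$-th point by $Zx_j$, with residual $\delta_j=Dx_j-DXZx_j$.

**Lemma 3** *(i) The columns of $Z_0$ have $\ell_1$ norm at most $1$. Those of $Q(M)$ and $Z$ have $\ell_1$ norm at most $\|a\|_1$.*

*(ii) The eigenvalues $\sigma_1^2,\dots,\sigma_k^2$ of $AA^\top$ lie in $[0,1]$, and $Z=W^{1/2}A^\top Q(AA^\top)P^{-1/2}$.*

*(iii) There are $b_i\ge0$ such that*
$$\sum_jw_j\|\delta_j\|^2=\sum_ib_if_a(\sigma_i)^2,\qquad \sum_ib_i=\sum_iP_i\|d_i\|^2,\qquad \sum_ib_i\sigma_i^2=\sum_jw_j\|Dx_j\|^2 .$$
*In particular,*
$$\sum_jw_j\|\delta_j\|^2\le\Big(\sum_jw_j+\gamma\Big)\|f_a\|_\infty^2. \tag{8}$$

*Proof.* Both $X$ and $Z_0$ are contractions in $\ell_1$, and hence so is $M$. This gives (i).

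We have $M=P^{1/2}AA^\top P^{-1/2}$ and $Z_0=W^{1/2}A^\top P^{-1/2}$. So the positive semidefinite matrix $AA^\top$ is similar to a contraction, which gives (ii).

The matrix with columns $\sqrt{w_j}\,\delta_j$ is
$$D\big(I-MQ(M)\big)XW^{1/2}=DP^{1/2}\big(I-AA^\top Q(AA^\top)\big)A .$$
Let $u_i$ be orthonormal eigenvectors of $AA^\top$, and put $b_i=\|DP^{1/2}u_i\|^2$. The three identities in (iii) compute the squared Frobenius norms of this matrix, of $DP^{1/2}$, and of $DP^{1/2}A$. Finally, $\sum_iP_i\le\sum_jw_j+\gamma$. ∎

The next lemma passes from averages to individual points, using Nash's fixed point map [16].

**Lemma 4** *Let $\gamma>0$. Suppose that $\sum_jw_j\|\delta_j(w)\|^2\le\theta$ for every probability vector $w$. Then some probability vector $w$ satisfies $\|\delta_j(w)\|^2\le\theta$ for all $j$.*

*Proof.* Put $F_j(w)=\max\{0,\|\delta_j(w)\|^2-\theta\}$ and $s(w)=\sum_jF_j(w)$. These functions are continuous, because $P_i\ge\gamma/k$ and the series for $Q(M)$ converges uniformly. By Brouwer's theorem, the map
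$$w\mapsto\frac{w+F(w)}{1+s(w)}$$
has a fixed point, at which $F_j=sw_j$ for all $j$. If $s>0$, then $\|\delta_j\|^2>\theta$ whenever $w_j>0$, contrary to the hypothesis. So $s=0$. ∎

Together with (8), this shows that for $Y=DX$ and $\gamma>0$ there is a probability vector $w$ with
$$\|y_j-YZx_j\|\le\sqrt{1+\gamma}\,\|f_a\|_\infty\quad\text{for all }j. \tag{9}$$

**Proof of Theorem 2(a).** Take $\|a\|_1\le\Lambda$ and $w$ as in (9), and let $v_i$ be the columns of $YZ_0$. By Lemma 3(i), $v_i\in\mathcal H(Y)$ and $YZx_j\in\Lambda\mathcal H(\{v_1,\dots,v_k\})$. Let $\gamma\to0$ and $\|f_a\|_\infty\to\mu(\Lambda)$. Compactness of $\mathcal H(Y)^k$ gives the first claim.

For the second claim, Lemma 1 places each $v_i$ within $\gamma/\Lambda$ of the symmetrized hull of $\lceil\Lambda^2/\gamma^2\rceil$ data points. Let $S$ be the union of these sets. ∎

**Proof of Theorem 1(a).** Put $\tau=\tau_t$ and $\gamma=\tau^{-1/3}$. Take $a$ from Lemma 2, so that $\|a\|_1\le\Lambda_t$, and take $w$ from (9). Let $z_i$ be the $i$-th column of $Z$. It is supported where $w$ is positive. Since $|\sigma Q(\sigma^2)|\le2\tau$, Lemma 3(ii) gives
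$$\sum_{l:\,w_l>0}\frac{z_{li}^2}{w_l}\le\frac{4\tau^2}{P_i}\le\frac{4\tau^2k}\gamma .$$

Draw a batch of $\lceil16\tau^5k\rceil$ independent indices $l$ from $w$, and let $\hat z_i$ be the average of the vectors $(z_{li}/w_l)e_l$. Since $\gamma^3=1/\tau$,
$$\mathbb E\|Y\hat z_i-Yz_i\|^2\le\frac1{4\gamma\tau^3}=\frac{\gamma^2}{4\tau^2},\qquad \mathbb E\|\hat z_i\|_1\le\Lambda_t .$$
Say that the batch *serves* atom $i$ if $\|Y\hat z_i-Yz_i\|\le\gamma/\tau$ and $\|\hat z_i\|_1\le4\Lambda_t$. By Markov's inequality, this has probability at least $1/2$. Hence some choice of $\lceil\log_2t\rceil$ batches leaves at most $k/t$ atoms unserved.

For each served atom, keep $\hat z_i$ from a batch that serves it. For each unserved atom, Lemma 1 gives a $t$-sparse $\hat z_i$ with $\|\hat z_i\|_1\le\Lambda_t$ and $\|Y\hat z_i-Yz_i\|\le1/\ln^2t$. The supports of all the $\hat z_i$ form a set $S$ of $O(k\ln^6t)$ points.

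The code $\sum_ix_{ij}\hat z_i$ is supported on $S$ and has $\ell_1$ norm at most $4\Lambda_t$. By (9) and one more application of Lemma 1,
$$e_t(y_j,S)\le\frac{\sqrt{1+\gamma}}{\tau-1}+\frac\gamma\tau+\frac5{\ln^2t}=\frac{\pi/2+o(1)}{\ln t}.\qquad∎$$

**Proof of Theorem 3.** Batson, Spielman and Srivastava [3] prove the following. For any $\xi_1,\dots,\xi_N\in\mathbb R^{k+1}$ and $\gamma\in(0,1)$, there are weights $w_j\ge0$, of which $O(k/\gamma^2)$ are nonzero, such that
$$\frac1N\sum_j\xi_j\xi_j^\top\preceq\sum_jw_j\xi_j\xi_j^\top\preceq\frac{1+\gamma}N\sum_j\xi_j\xi_j^\top .$$
Apply this to $\xi_j=(x_j,1)$, and let $S$ be the support of $w$. The last coordinate gives $\sum_jw_j\le1+\gamma$.

For any $a$, the residual $\delta_j$ is the image of $x_j$ under a matrix that does not depend on $j$. So the left inequality and (8) give
$$\frac1N\sum_j\|\delta_j\|^2\le\sum_jw_j\|\delta_j\|^2\le(1+2\gamma)\|f_a\|_\infty^2 .$$
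The code $Zx_j$ is supported on $S$ and has $\ell_1$ norm at most $\|a\|_1$. Taking the infimum over $a$ proves the first claim. The second follows from Lemmas 1 and 2 with $\Lambda=\Lambda_t$. ∎

**Proof of Theorem 4(a).** Each $y_j$ is the mean of a distribution on $\{0,\pm d_1,\dots,\pm d_k\}$. Take as new atoms $d'_i$ the averages of the $(2k+1)^r$ ordered $r$-tuples from this set. Take as the new code $x'_j$ the law of $r$ independent draws. Then $Y=D'X'$, and the variance of an average gives
$$\sum_ix'_{ij}\|d'_i\|^2-\|y_j\|^2\le1/r .$$
Apply Lemma 3 to this factorization, with $\gamma=1/r$ and any probability vector $w$. Part (iii) gives $\sum_ib_i(1-\sigma_i^2)\le2/r$.

By Lemma 2, or with $a=0$ for bounded $t$, choose $a$ with $\|a\|_1\le t^{1/8}$ and $\|f_a\|_\infty=O(1/\ln t)$. Write $(1-\sigma^2)f_a(\sigma)=f_{a'}(\sigma)$, where $\|a'\|_1\le3t^{1/8}$. For the filter $a'$, the weighted mean squared residual is at most $2\|f_a\|_\infty^2/r$. By Lemma 4, some $w$ gives this bound for every point.

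Now use Lemma 1 twice: first to replace each column of $YZ_0$ by a combination of $t$ data points, and then to make each resulting code $t$-sparse. At most $t(2k+1)^r$ data points are used. The added error is at most $6t^{-3/8}\le6r^{-1/2}t^{-1/8}$. ∎

**Proof of Theorem 5.** Delete the zero rows of $X$. (If $X=0$, take $C=0$ below.) Apply Lemma 3 with $w_j=1/N$, $\gamma=0$, and the sequence of Lemma 2 for $\tau=\tau_t$. The matrix
$$C=ZX=A^\top A\,Q(A^\top A)$$
is symmetric, has rank at most $k$, and has columns of $\ell_1$ norm at most $\Lambda_t$.

Since $|f_a(\sigma)|\le\sigma$, the operator norm of $I-C$ is at most one. Hence $\|C\|_F^2\le4k$ and $\|C\|_{1,2}\le2\sqrt{kN}$, so $C$ is feasible for (7). By (8),
$$\|Y-YC\|_F\le\|DX(I-C)\|_F+\|R(I-C)\|_F\le\sqrt N\Big(\frac1{\tau_t-1}+\eta\Big). \tag{10}$$
Every minimizer of (7) therefore also satisfies (10).

We round by importance sampling, as in [12]. For uniform draws, use the matrix $C$ above. For row-norm draws, let $C$ denote the minimizer; if it is zero, (10) already proves the claim. Let $p_l$ be the sampling probabilities. The sum $\sum_{l:\,p_l>0}\|c^l\|^2/p_l$ equals $N\|C\|_F^2$ in the first case and $\|C\|_{1,2}^2$ in the second. In both cases it is at most $4kN$.

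Let $\hat c_j$ be the average of $(c_{lj}/p_l)e_l$ over the $m$ sampled indices, and put $V_j=\frac1m\sum_{l:\,p_l>0}c_{lj}^2/p_l$. Then
$$\mathbb E\|y_j-Y\hat c_j\|^2\le\|y_j-Yc_j\|^2+V_j,\qquad \mathbb E\|\hat c_j\|_1^2\le\Lambda_t^2+V_j .$$
The mean of the $V_j$ is at most $4k/m$. Substituting $\hat c_j$ into (6) bounds the expected mean cost by
$$\Big(\eta+\frac1{\tau_t-1}\Big)^2+\frac1{\ln^4t}+\Big(1+\frac1t\Big)\frac{4k}m\le(\eta+\varepsilon_t)^2+\frac{5k}m.\qquad∎$$

**Proof of Corollary 1.** Put $\theta=(\eta+\varepsilon_t)^2$. Since $\varphi_S\le1$, we may assume that $\theta+\gamma<1$. The cost $\varphi_S$ does not increase as $S$ grows, and the remaining points always satisfy (5). By Theorem 5 and Markov's inequality, the expected fraction of them that survives a round is at most
$$\frac{\theta+\gamma/2}{\theta+\gamma}\le1-\frac\gamma2 .$$
After the stated number of rounds, the expected number of survivors is at most $1/2$. ∎

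## Appendix C. The Sharp Lower Bound

Both of our constructions turn a dual certificate for a polynomial approximation problem into a dataset. They are inspired by the reduction to one variable in approximate inclusion–exclusion [15]. We work in spaces of vector-valued $L^2$ functions. Only finitely many vectors are involved, so their span is a Euclidean space.

**Proof of Theorem 2(b).** By the Hahn–Banach and Riesz theorems applied to (4), there is a signed measure $\nu$ on $[0,1]$, of total variation one, such that
$$\int\sigma\,d\nu-\Lambda\sup_{h\ge1}\Big|\int\sigma^{2h+1}d\nu\Big|\ge\mu(\Lambda). \tag{11}$$

Let $e_0,\dots,e_q$ be orthonormal, and put $\xi_i(\sigma)=\sigma e_0+\sqrt{1-\sigma^2}\,e_i$ for $i\in[q]$. For a word $x\in[q]^n$, define
$$U_x(\sigma)=\xi_{x_1}(\sigma)\otimes\cdots\otimes\xi_{x_n}(\sigma).$$
Let $d_{b,x}(\sigma)$ be the same product with its $b$-th factor replaced by $e_0$. As functions of $\sigma$, all of these are unit vectors in $L^2(|\nu|)$.

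The vector $d_{b,x}$ does not depend on $x_b$, so there are at most $nq^{n-1}$ such vectors. They are the atoms. The data points and their test vectors are
$$y_x=\frac1n\sum_{b=1}^nd_{b,x},\qquad u_x=\frac{d\nu}{d|\nu|}\,U_x .$$
Then $\|u_x\|=1$ and $\langle u_x,y_x\rangle=\int\sigma\,d\nu$.

Suppose that $x'$ differs from $x$ in $h\ge1$ positions. The inner product $\langle U_x(\sigma),d_{b,x'}(\sigma)\rangle$ equals $\sigma^{2h+1}$ if $x_b=x'_b$, and $\sigma^{2h-1}$ otherwise. Therefore
$$\langle U_x(\sigma),y_{x'}(\sigma)\rangle=\sigma^{2h+1}+\frac hn\,\sigma^{2h-1}(1-\sigma^2).$$
The last term lies in $[0,1/n]$, because $h\sigma^{2h-2}\le1+\sigma^2+\dots+\sigma^{2h-2}$. So for $\|c\|_1\le\Lambda$, (11) gives
$$\Big\|y_x-\sum_{x'\ne x}c_{x'}y_{x'}\Big\|\ge\Big\langle u_x,\;y_x-\sum_{x'\ne x}c_{x'}y_{x'}\Big\rangle\ge\mu(\Lambda)-\frac\Lambda n.\qquad∎$$

A sparse code could still use very large coefficients. We rule this out by appending the columns of an expander, following the argument of [4].

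**Lemma 5** *Let $t$ and $\ell$ be positive integers and let $\beta\in(0,1)$. Put $g=4\ell+1$ and $\Lambda=4\sqrt{gt}/\beta$. Let $k$ be sufficiently large in terms of $t$ and $\ell$. Suppose that $Y$ is $k$-generated, has at most $k^\ell$ points, and that each point is at distance at least $\varepsilon$ from $\Lambda$ times the symmetrized hull of the others.*

*Then there are vectors $s_j\in\mathbb R^{gk}$, each an average of $g$ distinct coordinate vectors, with the following property. The points $y'_j=((1-\beta)y_j,\beta s_j)$ are $(g+1)k$-generated, and each is at distance at least $(1-\beta)\varepsilon$ from the span of any $t$ others.*

*Proof.* Split the $gk$ coordinates into $g$ blocks of size $k$. Each point chooses one uniformly random coordinate in each block, independently, and $s_j$ is the average of the chosen coordinate vectors. The points $y'_j$ are generated by the old atoms together with the $gk$ coordinate vectors.

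Consider a set of $i\le t$ points. Call one of its $gi$ choices a *repeat* if an earlier point of the set made the same choice. The total number of repeats does not depend on the order of the points. It is at least $gi/4$ with probability at most $2^{gi}(t/k)^{gi/4}$. Summing over all such sets gives at most
$$\sum_{i\ge1}\big(2^gt^{g/4}k^{-1/4}\big)^i<1$$
for large $k$. Fix choices for which every set of $i\le t$ points has at most $gi/4$ repeats.

Let $c$ be $t$-sparse. Order its support so that $|c_1|\ge|c_2|\ge\cdots$, and let $\rho_i$ be the number of repeats of the $i$-th point. Then $\rho_1+\dots+\rho_i\le gi/4$. The triangle inequality in each coordinate, followed by summation by parts, gives
$$g\Big\|\sum_ic_is_i\Big\|_1\ge\sum_i(g-2\rho_i)|c_i|\ge\frac g2\|c\|_1 .$$
The vector $\sum_ic_is_i$ has at most $gt$ nonzero coordinates, so its Euclidean norm is at least $\|c\|_1/(2\sqrt{gt})$.

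Now let $c_j=0$. If $\|c\|_1>\Lambda$, then $\|Y'c\|>2$, so $\|y'_j-Y'c\|>1\ge\varepsilon$. Otherwise, the first component gives $\|y'_j-Y'c\|\ge(1-\beta)\varepsilon$. ∎

**Proof of Theorem 1(b).** Take
$$\ell=2,\qquad \beta=1/\ln t,\qquad \Lambda=12\sqrt t\,\ln t,\qquad n=\lceil\Lambda\ln^2t\rceil .$$
Given a large $k$, let $q$ be the largest integer with $10nq^{n-1}\le k$. Apply Lemma 5 to the dataset of Theorem 2(b). The result is $k$-generated and has $N=q^n=\Omega_t(k^{1+1/(n-1)})$ points. By Proposition 1, each point is at distance at least
$$\Big(1-\frac1{\ln t}\Big)\Big(\mu(\Lambda)-\frac1{\ln^2t}\Big)=\frac{\pi/2-o(1)}{\ln t}$$
from the span of any $t$ others.

Put $\alpha=1/n$. For large $k$, any $k^{1+\alpha}$ representatives make up at most a fraction $1/t$ of the data. Every other point has at least the error above. ∎

## Appendix D. The Lower Bound for Polynomially Many Representatives

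To prove Theorem 4(b), we need far more points per atom. We therefore replace words by polynomials, and the erasure of a letter by the restriction of a variable.

Fix integers $r,L\ge1$, and put
$$n=448L^3,\qquad B=rn,\qquad p_0=\frac1{64L}.$$
Let $q>B$ be a prime. Let $\mathcal P$ be the space of formal polynomials in $\mathbb F_q[z_1,\dots,z_n]$ of degree at most $r$ in each variable.

A *$p$-random restriction* $\omega$ fixes each variable independently with probability $p$, to a uniform value in $[B]\subset\mathbb F_q$. We write $\Pr_p(\omega)$ for its probability and $|\omega|$ for the number of fixed variables. For $F\in\mathcal P$, let $\Gamma_F(p)$ be the probability that $F|_\omega$ is the zero polynomial.

The next lemma combines root counting with a decision tree argument in the style of the switching lemma [14].

**Lemma 6** *For every nonzero $F\in\mathcal P$, there is a real polynomial of degree at most $L$, vanishing at $0$, that is within $2^{-L}$ of $\Gamma_F$ on $[0,p_0]$.*

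*Proof.* First draw values $v\in[B]^n$, and then draw the set $T$ of fixed variables. Expand $F$ in monomials in the $z_i-v_i$. Call the variable set of each monomial that occurs a *clause*. The restriction of $F$ is zero exactly when $T$ meets every clause.

Call $v$ *good* if every set $K$ with $|K|<L$ that misses some clause also misses a clause of size less than $8L$.

*Most $v$ are good.* Fix $K$ and the values on $K$, and suppose that fixing these variables leaves a nonzero polynomial $H$. Reveal the remaining values one at a time. At variable $i$, write $H=\sum_e(z_i-v_i)^eH_e$, and replace $H$ by the nonzero $H_e$ with least $e$. We have $e>0$ only if $z_i-v_i$ divides $H$, which has conditional probability at most $r/B=1/n$.

The exponents chosen in this way describe a monomial of $F$ whose clause misses $K$. That clause has size at least $8L$ with probability at most $\binom n{8L}n^{-8L}\le1/(8L)!$. There are at most $n^L$ sets $K$, and $(8/e)^8>8\cdot448$. Hence
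$$\Pr(v\text{ is not good})\le\frac{n^L}{(8L)!}\le\Big(\frac{448L^3}{(8L/e)^8}\Big)^L\le8^{-L}.$$

*A test for good $v$.* Start with $K=\emptyset$ and repeat the following steps.

1. If $K$ meets every clause, answer "zero".
2. Otherwise, if $|K|=L$, give up.
3. Otherwise, take the first clause of size less than $8L$ that misses $K$, in a fixed order. If $T$ misses it, answer "nonzero". If not, add to $K$ the least element of the clause that lies in $T$.

Since $K\subseteq T$ throughout, every answer is correct. At most $(8L)^j$ sequences of $j$ added elements can occur. The test begins with a given possible sequence exactly when its $j$ elements lie in $T$ and a specified set of $e\le8Lj$ other variables lies outside $T$. This event has probability $p^j(1-p)^e$. So for $p\le p_0$, the test gives up with probability at most $(8Lp)^L\le8^{-L}$.

*Truncation.* The probability $\Phi_v(p)$ of the answer "zero" is a sum of such terms. All of them have $j\ge1$, because $F\ne0$. Thus $\Phi_v$ is a polynomial vanishing at $0$. For complex $|z|\le2p_0$,
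$$|\Phi_v(z)|\le\sum_{j\ge1}\big(8L|z|\,e^{8L|z|}\big)^j\le\sum_{j\ge1}\big(e^{1/4}/4\big)^j<\frac12 .$$
By Cauchy's estimate, the Taylor polynomial of $\Phi_v$ of degree $L$ is within $2^{-L-1}$ of $\Phi_v$ on $[0,p_0]$.

Average these Taylor polynomials over $v$, using the zero polynomial when $v$ is not good. The total error is at most $2^{-L-1}+2\cdot8^{-L}\le2^{-L}$. ∎

**Proof of Theorem 4(b).**

*The dual measure.* Put $\chi(p)=1-(1-p)^n$. Suppose that a polynomial $\Pi$ of degree at most $L$, with $\Pi(0)=0$, is within $1/4$ of $\chi$ on $[0,p_0]$. Then $|\Pi|\le5/4$ on this interval. As in [17], we apply A. A. Markov's inequality, which gives
$$|\Pi'|\le\frac{2L^2}{p_0}\cdot\frac54=160L^3 .$$
Hence $\Pi(1/n)\le160/448<0.36$. But $\chi(1/n)-\frac14\ge\frac34-\frac1e>0.38$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is therefore a signed measure $\nu$ on $[0,p_0]$, of total variation one, that annihilates $p,\dots,p^L$ and satisfies $\int\chi\,d\nu\ge1/4$. By Lemma 6, $|\int\Gamma_F\,d\nu|\le2^{-L}$ for all $F\ne0$.

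*The dataset.* Take orthonormal vectors $e_{\omega,H}$, indexed by a restriction $\omega$ with $|\omega|\ge1$ and a polynomial $H$ in its free variables. For $F\in\mathcal P$ and $(i,b)\in[n]\times[B]$, define the following elements of $L^2(|\nu|)$:
$$V_F(p)=\sum_{|\omega|\ge1}\sqrt{\Pr\nolimits_p(\omega)}\;e_{\omega,F|_\omega},\qquad d_{i,b,F}(p)=\sqrt{nB}\sum_{\omega\text{ sets }z_i=b}\frac{\sqrt{\Pr_p(\omega)}}{|\omega|}\;e_{\omega,F|_\omega}.$$
The squared norm of $d_{i,b,F}(p)$ is the same for all $(i,b)$. Averaging over $(i,b)$ shows that it equals $\sum_{|\omega|\ge1}\Pr_p(\omega)/|\omega|\le1$.

The vector $d_{i,b,F}$ depends on $F$ only through $F|_{z_i=b}$. So there are at most
$$k'=nB\,q^{(r+1)^{n-1}}$$
such vectors, and they are the atoms. The data points are
$$y_F=\frac1{nB}\sum_{i,b}d_{i,b,F}=\frac{V_F}{n\sqrt r},\qquad F\in\mathcal P .$$
Their number is $N=q^{(r+1)^n}\le(k')^{r+1}$.

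The inner product $\langle V_F(p),V_{F'}(p)\rangle$ equals $\chi(p)$ if $F=F'$, and $\Gamma_{F-F'}(p)$ otherwise. The test vector $u_F=(d\nu/d|\nu|)V_F$ therefore has norm at most one and satisfies
$$\langle u_F,y_F\rangle\ge\frac1{4n\sqrt r},\qquad |\langle u_F,y_{F'}\rangle|\le\frac{2^{-L}}{n\sqrt r}\quad(F'\ne F).$$
So each point is at distance at least $1/(8n\sqrt r)$ from $2^{L-3}$ times the symmetrized hull of the others.

*The parameters.* Apply Lemma 5 with $\ell=r+1$, $g=4r+5$ and $\beta=1/n$. This requires $2^{L-3}\ge4n\sqrt{gt}$, which holds for some $L=O(\ln t)$ because $t\ge\max\{2,r^2\}$.

Given a large $k$, let $q$ be the largest prime with $(g+1)k'\le k$. The resulting dataset is $k$-generated. By Bertrand's postulate, $N=\Omega_{r,t}(k^{r+1})$, so $k^r$ representatives include at most half of the data. Each point is at distance at least
$$\frac{1-1/n}{8n\sqrt r}=\Omega\Big(\frac1{\sqrt r\,\ln^3t}\Big) \tag{12}$$
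from the span of any $t$ others. This proves the bound on $\mathcal E_2$.

Finally, each point is a combination of $nB+g=O(r\ln^6t)$ atoms. Its squared norm is at most
$$\frac1{n^2r}+\frac1{n^2g}\le\frac5{4n^2r}.$$
Since $n\ge448$, the distance in (12) exceeds one tenth of the norm. ∎
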